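# The Dimension-Free Rate of Deterministic Multisplitting for Strongly Monotone Affine Variational Inequalities, with an Application to Decomposition in Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix-splitting method for an affine variational inequality solves one simpler variational inequality per iteration. This article asks what is gained by solving $p$ of them at once, from $p$ different splittings, and combining the answers as well as possible. For positive definite matrices, none of which need be symmetric, a semidefinite program gives the best contraction factor per round exactly. The worst case is taken over all closed convex feasible sets and over direct sums of copies of the given matrices. The competing methods are all deterministic methods that see the set only through subproblems. In this model the speedup is at most $p$, and several members of a convex family of splittings cannot beat its best member. For symmetric data, a condition number built from arithmetic and harmonic means determines the number of rounds within a sharp factor of two. On strongly coupled block-tridiagonal problems, shifted time windows attain a speedup of at least $p/3$. Choosing one shift at random can reduce the total number of subproblems by an arbitrarily large factor relative to every deterministic strategy.

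*Key words:* Variational inequalities, multisplitting, parallel computing, oracle complexity.

---

Given an $n\times n$ matrix $M$, a vector $q$, and a nonempty closed convex set $\mathcal B\subseteq\Re^n$, the problem $\operatorname{avi}(M,q,\mathcal B)$ asks for an $x\in\mathcal B$ with

$$\langle Mx+q,\,w-x\rangle\ge0\quad\forall w\in\mathcal B.\tag{1}$$

Definite and semidefinite matrices need not be symmetric here, and $\operatorname{sym}(M)\doteq\frac12(M+M^\top)$. If $M$ is positive definite, (1) has a unique solution, written $\operatorname{sol}(M,q,\mathcal B)$, which depends continuously on $q$.

Eckstein and Ferris [4, (33)–(34)] showed that every positive definite matrix $B$ yields a convergent method for solvable monotone problems, provided that each subproblem is followed by a linear solve. With $\lambda_k\in(0,1)$ bounded away from both ends, their iteration can be written

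$$y^{k+1}=\operatorname{sol}(B,(M-B)x^k+q,\mathcal B),\qquad x^{k+1}=x^k+2\lambda_k(M+B^\top)^{-1}\operatorname{sym}(B)\,(y^{k+1}-x^k).\tag{2}$$

Their parallel implementation devotes all processors to one splitting, selected by experiment. Since every $B$ is admissible, one could instead give different splittings to different processors. We ask for the best rate obtainable from a given list $B_1,\dots,B_p$.

The use of several splittings at once is known as *multisplitting* [12]. For complementarity problems it has been analyzed under symmetry or $H$-matrix hypotheses [1, 10], but we know of no result identifying the best way to combine the subproblems. For a single splitting, Giselsson and Boyd [5] give tight Douglas–Rachford rates and select a metric accordingly. Zhang and White [17] show that Krylov acceleration cannot improve the worst-case rate of the related ADMM iteration. Lower bounds are also known for proximal methods on bilinear saddle problems [16], and exact ones for fixed-point and proximal point iterations [7, 13]. These results do not cover concurrent subproblems with different matrices over the same set.

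Section 1 extends (2) to several splittings and derives a second iteration from a semidefinite program. The basic inequality and the form of the correction step come from the projection-type methods of He [6] and Solodov and Tseng [14]. Optimizing multipliers by semidefinite programming follows the idea of [3, 8].

Section 2 contains the main result: for positive definite $M$, the program gives the exact worst-case rate of deterministic methods on direct sums of copies of $M$. We use the resisting-oracle technique of [11], in the spirit of the exact bounds of [2]. We then bound the possible speedup and estimate the rate for symmetric data.

Section 3 applies the theory to the block-tridiagonal structure considered in [4], assuming positive definite diagonal blocks. It also separates random from deterministic strategies, a phenomenon known in a different model for finite sums [15]. Section 4 lists what remains open.

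## 1. Multisplitting Iterations

### 1.1 Averaging the Splittings

Let $M$ be positive semidefinite and $G\doteq\operatorname{sym}(M)$. For symmetric semidefinite $A$, write $\|v\|_A^2\doteq\langle v,Av\rangle$. For positive definite $B$, with $H=\operatorname{sym}(B)$, define

$$T(B)\doteq(B-M)^\top H^{-1}(B-M).$$

Substituting $M+B^\top=(M-B)+2H$ gives

$$(M^\top+B)H^{-1}(M+B^\top)=4G+T(B),\tag{3}$$

so $4G+T(B)$ is positive definite.

Take positive definite matrices $B_1,\dots,B_p$ and positive weights $\pi_j$ summing to one. Let $\bar T\doteq\sum_j\pi_jT(B_j)$ and $A\doteq4G+\bar T$, and consider

$$y_j^{k+1}=\operatorname{sol}(B_j,(M-B_j)x^k+q,\mathcal B),\quad j=1,\dots,p,\tag{4}$$

$$x^{k+1}=x^k+2\lambda_kA^{-1}\sum_j\pi_j(M^\top+B_j)(y_j^{k+1}-x^k).\tag{5}$$

By (3), this is (2) when $p=1$. If $M$ is positive definite, let $\sigma\doteq\frac14\lambda_{\max}(G^{-1}\bar T)$.

**Proposition 1.** *Suppose $M$ is positive semidefinite and (1) has a solution $x^*$.*

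1. *If $0<\inf\lambda_k\le\sup\lambda_k<1$, the sequence generated by (4)–(5) converges to a solution.*
2. *If $M$ is positive definite and $\lambda_k\equiv1$, then $\|x^{k+1}-x^*\|_A^2\le\frac{\sigma}{1+\sigma}\|x^k-x^*\|_A^2$.*
3. *Suppose $M$ is positive definite and one runs (2) with $\lambda_k\equiv1$, independently choosing $B=B_j$ with probability $\pi_j$ at each iteration. Then $\mathbb E\|x^k-x^*\|_G^2\le\sigma^k\|x^0-x^*\|_G^2$.*

*Proof.* Put $e=x^k-x^*$, $d_j=y_j^{k+1}-x^k$, and $H_j=\operatorname{sym}(B_j)$. Adding the variational inequalities for $x^*$ and $y_j^{k+1}$ gives $\langle Me+B_jd_j,e+d_j\rangle\le0$. With

$$\beta=\sum_j\pi_j(M^\top+B_j)d_j,\qquad \Delta=\sum_j\pi_j\|d_j\|_{H_j}^2,$$

the average of these inequalities is $\|e\|_G^2+\langle e,\beta\rangle+\Delta\le0$. By (3) and Cauchy–Schwarz, $\langle v,\beta\rangle\le\|v\|_A\sqrt\Delta$ for all $v$, so $\|\beta\|_{A^{-1}}^2\le\Delta$. Hence

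$$\|x^{k+1}-x^*\|_A^2\le\|e\|_A^2-4\lambda_k\|e\|_G^2-4\lambda_k(1-\lambda_k)\Delta.\tag{6}$$

In case 1, the distance to every solution is nonincreasing and $d_1\to0$. Any limit point $\bar x$ therefore satisfies $\bar x=\operatorname{sol}(B_1,(M-B_1)\bar x+q,\mathcal B)$ and solves (1). Applying (6) with $x^*=\bar x$ gives convergence.

Statement 2 follows from (6) and $A\preceq4(1+\sigma)G$.

For statement 3, apply (6) to the single matrix $B_j$ to obtain $4\|x^{k+1}-x^*\|_G^2\le\langle e,T(B_j)e\rangle$. Since $j$ is independent of $e$, the claim follows on taking expectations. ■

### 1.2 An Iteration Derived from a Semidefinite Program

From now on $M$ is positive definite. Write $\mathcal C=(B_1,\dots,B_p)$ and $B_0\doteq M$. The preceding proof compares each answer with $x^*$, but the answers can also be compared with one another. For $\theta\ge0$ and multipliers $\mu_{ij}\ge0$, where $0\le i,j\le p$ and $i\ne j$, define the quadratic form

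$$\Psi_{\mu,\theta}(d_0,\dots,d_p)\doteq\sum_{i\ne j}\mu_{ij}\langle d_i-d_j,B_id_i\rangle+\theta\Big(\sum_{j\ge1}\mu_{0j}\Big)\|d_0\|_G^2.$$

Let

$$\theta(\mathcal C)\doteq\inf\{\theta\ge0\mid\Psi_{\mu,\theta}\text{ is positive definite for some }\mu\ge0\},\qquad r(\mathcal C)\doteq\sqrt{\frac{\theta(\mathcal C)}{1+\theta(\mathcal C)}}.\tag{7}$$

Positive definiteness forces $\sum_j\mu_{0j}>0$, as one sees by setting $d_1=\dots=d_p=0$. We may therefore normalize this sum to one, which makes (7) a semidefinite program in $(\mu,\theta)$.

Positive definiteness also survives small perturbations. So for each $\theta>\theta(\mathcal C)$ there is a normalized $\mu$, with all entries positive, for which $\Psi_{\mu,\theta}$ is positive definite. We call such a $\mu$ *admissible for* $\theta$.

**Lemma 2.** *For all positive weights $\pi_j$ summing to one and all $c_j>0$,*

$$4\theta(\mathcal C)\le\lambda_{\max}\Big(G^{-1}\sum_j\pi_jT(c_jB_j)\Big).$$

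*If $p=1$, then $4\theta(\mathcal C)$ equals the infimum of the right side over $c_1>0$.*

*Proof.* Take $\mu_{0j}=\pi_j$ and $\mu_{j0}=\pi_jc_j$, with all other multipliers zero. The form is then strictly convex in $d_1,\dots,d_p$. By (3), its minimum over these variables is

$$\theta\|d_0\|_G^2-\tfrac14\sum_j\pi_j\langle d_0,T(c_jB_j)d_0\rangle.$$

When $p=1$, all normalized positive multipliers are of this type. ■

**Proposition 3.** *Let $\mu$ be admissible for $\theta>\theta(\mathcal C)$. Choose $\omega_0=1$ and $\omega_1,\dots,\omega_p>0$ with $\sum_j\omega_i\mu_{ij}=\sum_j\omega_j\mu_{ji}$ for every $i$. Given any $x$, compute*

$$y_j=\operatorname{sol}(B_j,\ \omega_j(Mx+q)-B_jx,\ \mathcal B),\quad j=1,\dots,p,\tag{8}$$

$$x^+=x+\frac1{2(1+\theta)}G^{-1}\sum_{j\ge1}(\mu_{0j}M^\top+\mu_{j0}B_j)(y_j-x).\tag{9}$$

*Then $\|x^+-x^*\|_G^2\le\frac\theta{1+\theta}\|x-x^*\|_G^2$, for every $q$ and $\mathcal B$.*

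*Proof.* The numbers $\omega_i$ exist, being a stationary measure of the irreducible Markov chain with rates $\mu_{ij}$. Put $g=Mx+q$, $d_0=x^*-x$, and $d_j=y_j-x$. The $p+1$ variational inequalities give

$$\langle B_id_i+\omega_ig,\ d_i-d_j\rangle\le0,\qquad 0\le i,j\le p.$$

Multiply by $\mu_{ij}$ and sum. The terms containing $g$ cancel by stationarity, leaving $\Psi_{\mu,\theta}(d_0,\dots,d_p)\le\theta\|d_0\|_G^2$.

As a function of $d_0$ alone, the form has quadratic part $(1+\theta)\|d_0\|_G^2$ and is minimized at $x^+-x$. Its minimum is nonnegative, so

$$(1+\theta)\|d_0-(x^+-x)\|_G^2\le\Psi_{\mu,\theta}(d_0,\dots,d_p)\le\theta\|d_0\|_G^2.\qquad■$$

## 2. Lower Bounds for Multisplitting

### 2.1 Optimality of the Semidefinite Program

To exclude effects of low dimension, we consider *$m$ copies* of the problem. The unknown is a matrix $X\in\Re^{n\times m}$, the inner product is the trace inner product, and each $n\times n$ matrix acts by left multiplication. The feasible set is any nonempty closed convex subset of $\Re^{n\times m}$ and may couple the columns. The value of $\Psi_{\mu,\theta}$ on matrices is the sum of its values on their columns. Thus $r(\mathcal C)$ is unchanged, and Section 1 continues to apply.

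A *deterministic splitting method* knows $M$, $m$, $q$, and a starting point $X^0$, but not $\mathcal B$. In round $k$ it chooses a nonempty list $\mathcal C_k$ of at most $p$ positive definite $n\times n$ matrices. For each $B$ in the list it chooses some $U\in\Re^{n\times m}$, and it then receives all the points $\operatorname{sol}(B,U,\mathcal B)$. After $K$ rounds it returns a point $\hat X$.

All choices may be arbitrary functions of the answers from earlier rounds. The model therefore allows momentum, Krylov or Anderson acceleration, adaptive splittings, and unlimited linear algebra.

**Lemma 4.** *For every $\mathcal C=(B_1,\dots,B_p)$ there are matrices $D_0,\dots,D_p\in\Re^{n\times n(p+1)}$ with $\|D_0\|_G^2=1-r(\mathcal C)^2$ and*

$$\langle D_j-D_i,B_iD_i\rangle\ge0\qquad(i\ge1,\ j\ge0),\tag{10}$$

$$\langle D_j,MD_0\rangle\ge1\qquad(j\ge1).\tag{11}$$

*Proof.* Let $\theta=\theta(\mathcal C)$. No $\Psi_{\mu,\theta}$ is positive definite. For $\theta>0$ this holds because positive definiteness is an open condition. For $\theta=0$ it holds because the form vanishes when all $d_i$ are equal.

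The matrices of the forms $\Psi_{\mu,\theta}$, $\mu\ge0$, thus make up a convex cone disjoint from the open positive definite cone. Separation gives a nonzero symmetric semidefinite matrix having nonpositive inner product with all of them. Factor it as $DD^\top$, and divide $D$ into block rows $D_0,\dots,D_p$. Then $\Psi_{\mu,\theta}(D_0,\dots,D_p)\le0$ for all $\mu\ge0$.

Taking one nonzero multiplier at a time gives (10) and $\langle D_j,MD_0\rangle\ge(1+\theta)\|D_0\|_G^2$. If $D_0=0$, then (10) with $j=0$ would force $D=0$. We may therefore scale $D$ so that $\|D_0\|_G^2=1/(1+\theta)=1-r(\mathcal C)^2$. ■

The matrices in Lemma 4 describe a difficult single round. The next proof nests such configurations inside one polytope, so that no choice of queries in one round exposes the next configuration.

**Proposition 5.** *Let $m>Kn(2p+1)$, $q=0$, and $X^0=0$. For every deterministic splitting method with $K$ rounds, there is a polytope $\mathcal B$ with at most $Kp+1$ vertices whose solution $X^*$ satisfies $\|X^*\|_G=1$ and*

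$$\|\hat X-X^*\|_G\ge\prod_{k=1}^Kr(\mathcal C_k).$$

*Here $\mathcal C_k$ is the list the method uses on this instance. In particular, among methods that use a fixed list $\mathcal C$,*

$$\inf_{\text{methods}}\ \sup_{q,\mathcal B,X^0\ne X^*}\frac{\|\hat X-X^*\|_G}{\|X^0-X^*\|_G}=r(\mathcal C)^K.\tag{12}$$

*Proof.* We construct the answers first and the set afterwards. Put $W_0=0$ and $R_0=1$.

In round $k$, let $p_k$ be the length of $\mathcal C_k$, and take $D_0,\dots,D_{p_k}$ from Lemma 4 for this list. Choose a matrix $V_k$ with $n(p_k+1)$ orthonormal columns in $\Re^m$. Require them to be orthogonal to the columns of $V_1,\dots,V_{k-1}$ and to the rows of every $U$ submitted in rounds $1,\dots,k$. Define

$$Z_{kj}=W_{k-1}+R_{k-1}D_jV_k^\top\quad(0\le j\le p_k),\qquad W_k=Z_{k0},\qquad R_k=r(\mathcal C_k)R_{k-1}.$$

Answer each subproblem of this round as if the feasible set were

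$$\mathcal B_k=\operatorname{conv}\{Z_{lj}\mid l\le k,\ j\ge1\}.$$

The $K$ rounds involve at most $Kn(2p+1)$ such columns and rows, so these choices are possible. There is also a matrix $\Xi$ with $\|\Xi\|_G=R_K$ whose rows are orthogonal to all of them. One of the points $W_K\pm\Xi$ is at distance at least $R_K$ from the output $\hat X$. Call it $X^*$, and let $\mathcal B=\operatorname{conv}(\mathcal B_K\cup\{X^*\})$.

We first show that $X^*=\operatorname{sol}(M,0,\mathcal B)$. Orthogonality and the normalization of $D_0$ give $\|W_k\|_G^2=1-R_k^2$, so $\|X^*\|_G=1$. For $j\ge1$, (11) gives

$$\langle Z_{kj},MX^*\rangle=\|W_{k-1}\|_G^2+R_{k-1}^2\langle D_j,MD_0\rangle\ge1=\langle X^*,MX^*\rangle.$$

This is the required inequality at every vertex.

It remains to show that each answer is correct for $\mathcal B$. Let $B$ be the $i$th matrix of round $k$, let $Y=\operatorname{sol}(B,U,\mathcal B_k)$, and put $F=BY+U$. Then $Y$ minimizes $\langle\cdot,F\rangle$ over $\mathcal B_k$. Every later point $Z_{lj}$, and also $X^*$, differs from $W_k$ by a matrix whose rows are orthogonal to those of $F$. It therefore suffices to prove

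$$\langle W_k,F\rangle\ge\langle Y,F\rangle.\tag{13}$$

Write $Y$ as a convex combination of the points defining $\mathcal B_k$, and let $t$ be the total weight on $Z_{k1},\dots,Z_{kp_k}$. Then $YV_k=tR_{k-1}E$, where $E\in\operatorname{conv}\{D_1,\dots,D_{p_k}\}$ is the corresponding average, or is arbitrary if $t=0$. Since $UV_k=0$,

$$\langle Z_{kj},F\rangle=\langle W_{k-1},F\rangle+tR_{k-1}^2\langle D_j,BE\rangle,\qquad 0\le j\le p_k.\tag{14}$$

If $tR_{k-1}=0$, then $\langle W_k,F\rangle=\langle Z_{k1},F\rangle$, and (13) follows.

Otherwise, every point with positive weight minimizes $\langle\cdot,F\rangle$ over $\mathcal B_k$. By (14), $E$ then solves $\operatorname{avi}(B,0,\operatorname{conv}\{D_1,\dots,D_{p_k}\})$. By (10), so does $D_i$, and hence $E=D_i$. Now (10) with $j=0$, together with (14), gives

$$\langle W_k,F\rangle\ge\langle Z_{ki},F\rangle\ge\langle Y,F\rangle.$$

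This proves (13) and the lower bound. Equation (12) follows by repeating the step of Proposition 3 and letting $\theta\downarrow\theta(\mathcal C)$. ■

Thus the memoryless iteration (8)–(9) comes arbitrarily close to the best possible guarantee, for every number of rounds.

### 2.2 Limits on the Speedup

When $\min_jr(B_j)>0$, define the *speedup* of $\mathcal C$ as $\ln r(\mathcal C)/\ln\min_jr(B_j)$. It compares the number of rounds with that needed by the best single member of the list.

**Proposition 6.** *For every $\mathcal C=(B_1,\dots,B_p)$:*

1. *$r(\mathcal C)\ge\prod_jr(B_j)$, so the speedup is at most $p$.*
2. *$r(\mathcal C)\ge\inf\{r(B)\mid B\in\operatorname{conv}\{B_1,\dots,B_p\}\}$.*

*Proof.* One step of (8)–(9) can be executed as $p$ rounds with one subproblem each. Comparing Propositions 3 and 5 on sufficiently many copies proves statement 1.

For statement 2, let $\mu$ be admissible for $\theta$. Put $c=\sum_j\mu_{j0}$ and $B=c^{-1}\sum_j\mu_{j0}B_j$. The restriction of $\Psi_{\mu,\theta}$ to $d_1=\dots=d_p$ is the form for the single matrix $B$, with multipliers $1$ and $c$. It is positive definite, so $\theta(B)\le\theta$. ■By statement 1 and Proposition 5, no deterministic schedule needs fewer subproblems in total than the best single splitting, in this worst case. By statement 2, no number of processors improves the rate within a convex family. Examples are the positive definite matrices with a given sparsity pattern, and the family obtained by varying the parameters $H$ and $\alpha$ in [4, Section 3.2].

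### 2.3 Symmetric Data

Suppose that $M,B_1,\dots,B_p$ are symmetric, so that all the problems are quadratic programs. Define

$$\kappa(\mathcal C)\doteq\inf_{\pi,c}\ \lambda_{\max}\Big(M^{-1}\sum_j\pi_jc_jB_j\Big)\ \lambda_{\max}\Big(M\sum_j\pi_j(c_jB_j)^{-1}\Big),$$

with $\pi$ and $c$ as in Lemma 2. This is the largest eigenvalue of an *arithmetic* mean divided by the smallest eigenvalue of the corresponding *harmonic* mean, both relative to $M$. It is at least one by Cauchy–Schwarz. For $p=1$ it is the usual preconditioned condition number.

**Proposition 7.** *For symmetric positive definite data, let $\kappa=\kappa(\mathcal C)$ and $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Then*

$$\varrho\le r(\mathcal C)\le\sqrt\varrho.$$

*Proof.* After a change of variables, $M=I$, so $T(cB)=cB+(cB)^{-1}-2I$. Multiplying all $c_j$ by a common factor equalizes the two eigenvalues in the definition of $\kappa$. Lemma 2 then gives $4\theta(\mathcal C)\le2\sqrt\kappa-2$, which is the upper bound.

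For the lower bound, let $\mu$ be admissible for $\theta>\theta(\mathcal C)$. Put $\alpha_j=\mu_{j0}$, and define $L>1$ by $L+1/L=2+4\theta$. Computing a discriminant shows that, for $s>0$,

$$(t-1)(t-s)+\theta t^2\ge0\ \ \forall t\in\Re\quad\Longrightarrow\quad1/L\le s\le L.\tag{15}$$

First take a unit vector $v$, and set $d_0=tv$ and $d_j=v$ for $j\ge1$. Then $\Psi_{\mu,\theta}$ is the polynomial in (15), with $s=\sum_j\alpha_j\langle v,B_jv\rangle$. Hence

$$\sum_j\alpha_jB_j\preceq LI.\tag{16}$$

Next take $w\in\Re^{n\times n}$ with $\langle w,w\rangle=1$. Put $b_j=\langle w,B_j^{-1}w\rangle$, and set $d_0=tw$ and $d_j=B_j^{-1}w/b_j$. Since $\langle d_j,w\rangle=1$ and $B_jd_j=w/b_j$, the terms of $\Psi_{\mu,\theta}$ with $i,j\ge1$ vanish. The form is again the polynomial in (15), now with $s=\sum_j\alpha_j/b_j$. Therefore

$$\max_z\sum_j\alpha_j\big(2z_j-z_j^2\langle ww^\top,B_j^{-1}\rangle\big)=\sum_j\frac{\alpha_j}{b_j}\ge\frac1L,$$

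where $z_j$ ranges over $[\lambda_{\min}(B_j),\lambda_{\max}(B_j)]$.

The function being maximized is concave in $z$ and affine in $ww^\top$. The latter ranges over all symmetric semidefinite matrices of trace one. By the minimax theorem, one $z$ works for every $w$. With $S=\sum_j\alpha_jz_j$, this means

$$\lambda_{\max}\Big(\sum_j\alpha_jz_j^2B_j^{-1}\Big)\le2S-\frac1L\le LS^2.\tag{17}$$

Choose $\pi_j=\alpha_jz_j/S$ and $c_j=S/z_j$. By (16) and (17), both eigenvalues in the definition of $\kappa$ are at most $L$. Thus

$$\varrho\le\frac{L-1}{L+1}=\sqrt{\frac\theta{1+\theta}},$$

and we let $\theta\downarrow\theta(\mathcal C)$. ■

Both bounds can be equalities. For $p=1$, Lemma 2 gives $r=\varrho$. For the other end, take $M=I$, $B_1=\operatorname{diag}(b,1/b)$, and $B_2=B_1^{-1}$, with $b>1$. Let

$$d_0=(1,1),\qquad d_1=\tfrac{1+b}2(1/b,1),\qquad d_2=\tfrac{1+b}2(1,1/b).$$

When $1+\theta=(1+b)^2/(4b)$, the coefficient of every multiplier in $\Psi_{\mu,\theta}(d_0,d_1,d_2)$ is nonpositive. Hence $r\ge(b-1)/(b+1)$. Equal weights with $c_j=1$ give $\sqrt\kappa\le(b+1/b)/2$, so $\sqrt\varrho\le(b-1)/(b+1)$ and $r=\sqrt\varrho$.

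The presence of both means distinguishes constrained problems from linear equations. Let $M=\operatorname{diag}(M_1,\dots,M_p)$, where each block has condition number $b$. Let $B_j$ agree with $M$ on block $j$ and equal $\nu I$ elsewhere. For large $\nu$, the matrix $\sum_jB_j^{-1}$ is an almost perfect preconditioner for $M$.

However, any choice of weights has some $\pi_t\le1/p$. Restricting to block $t$ bounds the product of the two eigenvalues below by

$$b\Big(\sum_{j\ne t}\pi_jc_j\Big)\Big(\sum_{j\ne t}\pi_j/c_j\Big)\ge b\,(1-1/p)^2.$$

Thus $\kappa(\mathcal C)\ge b(1-1/p)^2$. Under general constraints, it is not enough that each block be treated exactly by some splitting.

## 3. Application to Decomposition in Time

### 3.1 Shifted Windows

Consider a block-tridiagonal matrix $M$ with $N$ stages, as in [4, (42)]. Its diagonal blocks are $M_{[t]}$, its $(t+1,t)$ blocks are $L_{[t]}$, and its $(t,t+1)$ blocks are $-L_{[t]}^\top$. We assume that each $M_{[t]}$ is positive definite. For the control problems in [4], this holds after adding a proximal term.

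The matrix $G$ is then block diagonal, with blocks $G_t$. We measure the strength of the link between stages $t$ and $t+1$ by

$$\gamma_t\doteq\|G_{t+1}^{-1/2}L_{[t]}G_t^{-1/2}\|,$$

and assume that $\gamma\doteq\max_t\gamma_t$ is positive.

Fix $2\le p\le N-1$. The $j$th *shift* cuts all links $t\equiv j\pmod p$. Let $S_j$ be the skew-symmetric matrix consisting of the blocks of $M$ on these links. Let $\Pi_j$ project onto the stages adjacent to them, and define

$$B_j=M-S_j+\gamma G\Pi_j,\qquad\pi_j=1/p.\tag{18}$$

The last term of $B_j$ damps the ends of each window, much like the transmission conditions of nonoverlapping Schwarz methods [9]. If $\mathcal B$ is a product over the stages, each subproblem separates into windows of at most $p$ stages.

**Proposition 8.** *The splittings (18) satisfy $\sigma\le\gamma/p$, and hence*

$$r(B_1,\dots,B_p)\le(1+p/\gamma)^{-1/2}.$$

*If $\gamma_t=\gamma$ for all $t$, then $r(B)\ge e^{-1/\gamma}$ for every positive definite $B$ whose $(t+1,t)$ block vanishes for some $t$.*

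*Proof.* A block-diagonal change of variables gives $G=I$. Links cut by the same shift share no stage, so $\|S_j\|\le\gamma$. Also $S_j=\Pi_jS_j\Pi_j$ and $\operatorname{sym}(B_j)=I+\gamma\Pi_j$. By skew-symmetry,

$$T(B_j)=\frac{\gamma^2\Pi_j+S_j^\top S_j}{1+\gamma}\preceq2\gamma\Pi_j.\tag{19}$$

Each stage meets at most two links, so $\sum_j\Pi_j\preceq2I$. This gives $\sigma\le\gamma/p$, and Lemma 2 gives the bound on $r$.

Now suppose the $(t+1,t)$ block of $B$ vanishes. Choose unit vectors $a$ and $b$, supported on stages $t+1$ and $t$ respectively, with $\langle a,Mb\rangle=-\gamma$. Then $\langle a,Bb\rangle=0$. For the single matrix $B$ and normalized multipliers,

$$\Psi_{\mu,\theta}(b+sa,\ b)=(1+\theta)s^2-\gamma s+\theta.$$

Positivity for all $s$ requires $\gamma^2<4\theta(1+\theta)$. Thus $r=r(B)$ is positive and satisfies

$$\sinh\ln(1/r)=\tfrac12(1/r-r)\le1/\gamma,$$

which implies $r\ge e^{-1/\gamma}$. ■

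The matrices in (19) are block diagonal. The linear solve in (5) therefore also separates by stage.

### 3.2 Parallel and Random Use of the Shifts

Assume $\gamma_t=\gamma$ for all $t$, and suppose the error in $\|\cdot\|_G$ is to be reduced by a factor $\varepsilon\in(0,1)$. Consider any deterministic method whose matrices each omit at least one link. By Propositions 5, 6, and 8, its worst case over copies and convex sets requires at least

$$\gamma\ln(1/\varepsilon)\tag{20}$$

subproblems in total.

Suppose first that $p\le\gamma$ and that all shifts are used in parallel. Since $\ln(1+u)\ge u\ln2$ on $[0,1]$, Proposition 8 gives $r(\mathcal C)<e^{-p/(3\gamma)}$. The optimal number of rounds therefore lies between

$$\frac\gamma p\ln\frac1\varepsilon\qquad\text{and}\qquad\Big\lceil\frac{3\gamma}p\ln\frac1\varepsilon\Big\rceil.$$

The speedup is at least $p/3$, so the limit in Proposition 6 has the correct order.

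Suppose instead that $\gamma\ge1$ and $p=\lceil3\gamma\rceil\le N-1$. Run the original iteration (2) with $\lambda_k\equiv1$, drawing one shift uniformly at random each time. For every fixed $\mathcal B$ and any number of copies, Proposition 1 gives

$$\mathbb E\|x^k-x^*\|_G^2\le3^{-k}\|x^0-x^*\|_G^2.$$

Hence $\lceil2\ln(1/\varepsilon)\rceil$ subproblems reduce the root-mean-square error by the factor $\varepsilon$. The saving over (20) grows without bound with $\gamma$. The restriction to deterministic methods in Proposition 5 is therefore essential.

The sets that force (20) may couple different stages. The upper bounds apply to stagewise constraints, but we do not claim (20) for that smaller class.

## 4. Conclusion

For positive definite data and general convex sets, one semidefinite program gives the dimension-free worst-case rate of deterministic multisplitting. Its multipliers also supply an iteration that approaches this rate. In this model, using several splittings can divide the number of rounds by a factor of order $p$, but cannot reduce the total number of subproblems. Random selection can reduce that total as well.

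Three questions remain open. We have not determined the optimal rate of randomized methods. Product sets satisfy a separate variational inequality in each stage, so they may admit better rates than (7). Finally, for merely positive semidefinite $M$, Proposition 1 gives convergence but no optimal rate.
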